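# The Exact Cost of Out-of-Sample Guarantees in Long-Horizon Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study limits on the total loss of a new episode of $H$ decisions under a target policy, given $n$ episodes recorded under another policy. When the ratio between the state distributions of the two policies is known, the *expected* loss can be evaluated from polynomially many episodes. We show that this fails for limits with finite-sample coverage, and we determine what can be certified instead. For a generic finite-state system observed together with a continuous covariate, and a deterministic target policy, the best valid limit exceeds the mean by an explicit constant times $H/\sqrt{\log(nH)}$. The true quantile exceeds it by only $O(\sqrt H)$. A sample-splitting method attains the constant and is valid without any mixing assumption or model of the dynamics. The quantile itself becomes certifiable at a sharp threshold of $e^{DH}$ episodes, where $D$ is the Kullback–Leibler rate between the policies.

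## 1 Introduction

A policy with a small average loss may still expose many individuals to large losses. Ek, Zachariah, Johansson and Stoica (2023) therefore proposed to evaluate a policy by a *limit curve*: for each $\alpha$, a number that a future loss exceeds with probability at most $\alpha$. The curve is required to be valid in finite samples and to tolerate an error factor $\Gamma$ in the model that links past data to the target policy.

Their setting has one decision per individual. A course of treatment has many, and the importance weight of a whole episode grows exponentially with its length $H$. For the expected loss, this *curse of horizon* has a well-known remedy, which is to weight each step by the ratio of the two state distributions (Liu et al., 2018; Xie et al., 2019). We ask how tight a limit curve the same information can support.

Suppose the loss per step has long-run mean $\mu$ and long-run variance $\sigma^2$. The $(1-\alpha)$-quantile of the total loss is then about $H\mu+z_\alpha\sigma\sqrt H$. We prove that, with subexponentially many episodes, the best valid limit is instead

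$$
H\mu+(1+o(1))\,\mathrm{ES}(\alpha/\Gamma)\;\sigma H\sqrt{\frac{D}{\log(nH)}},
$$

where $\mathrm{ES}$ is the expected shortfall of a standard normal variable. The reason is that the data reveal the target process only over windows of about $\log(nH)/D$ steps. A valid limit must allow for the worst such windows all falling on the same individuals.

Specifically, we provide

- a limit that is valid for every horizon, sample size and Markov system,
- a matching lower bound, including the constant, at each system in a generic class,
- and the exact exponential rate at which $n$ must grow for the true quantile to be certified.

## 2 Problem formulation

At step $h=1,\dots,H$ of an episode there is an observed context $X_h$, an unobserved covariate $U_h$, an action $A_h$ from a finite set, and a loss $L_h\in[0,1]$. Given the history, $(L_h,X_{h+1},U_{h+1})$ is drawn from an unknown kernel that depends only on $(h,X_h,U_h,A_h)$. The total loss is $L=\sum_h L_h$.

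The data $\mathcal D$ consist of the contexts, actions and losses of $n$ independent episodes under a known past policy $p(a|x)$. The target policy $p_\pi(a|x)$ acts on the same kernels, possibly from a different initial distribution. We assume $p_\pi\le Rp$ for a constant $R$ and write

$$
\rho_h=\frac{p_\pi(A_h|X_h)}{p(A_h|X_h)} .
$$

Let $d_h$ and $d_h^\pi$ be the distributions of $(X_h,U_h)$ in the past and target processes. We are given nominal ratios $\widehat w_h(x)$, a bound $\Gamma\ge1$ and a constant $C$ such that

$$
\frac{\mathrm d d_h^\pi}{\mathrm d d_h}(x,u)\le \Gamma\,\widehat w_h(x)\le C\qquad\text{for all }h. \tag{1}
$$

Thus $\Gamma$ covers errors in the nominal ratios, including shifts in the unobserved $U_h$.

We call a possibly randomized limit $\ell_\alpha(\mathcal D)$ *valid* if an independent target episode satisfies

$$
\boxed{\ \mathbb P\{L\le \ell_\alpha(\mathcal D)\}\ge1-\alpha\ } \tag{2}
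$$

for all kernels and initial distributions obeying (1). The limit may depend in any way on $n$, $H$, the policies, $\widehat w$ and $\Gamma$. Following Ek et al., it is *informative* when it lies below the largest possible loss, here $H$.

Validity is required for all systems. We measure tightness on the following well-behaved ones.

**Definition.** A system is *regular* if:

1. There is no $U_h$, and $X_h=(S_h,Z_h)$. The state $S_h$ lies in a finite set $\mathcal S$, and the $Z_h$ are independent uniform noise on $[0,1]$.
2. The transition probabilities $T(s'|s,a)$ are positive, both processes have the same positive initial distribution, and $L_h=c(S_h,A_h)$.
3. Both policies depend only on $S_h$. The target policy takes a deterministic action $\pi(s)$, and $p(s):=p(\pi(s)|s)\in(0,1)$.
4. The nominal ratios are exact: $\widehat w_h=w_h:=d_h^\pi/d_h$.

Let $\nu$ be the stationary distribution of $S_h$ under $\pi$, and set

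$$
\mu=\sum_s\nu(s)c(s,\pi(s)),\qquad \sigma^2=\lim_{H\to\infty}\frac{\operatorname{Var}_\pi(L)}H,\qquad D=\sum_s\nu(s)\log\frac1{p(s)} .
$$

We assume $\sigma>0$. With $\Phi$ and $\varphi$ the standard normal cdf and density, write $z_\beta=\Phi^{-1}(1-\beta)$ and $\mathrm{ES}(\beta)=\varphi(z_\beta)/\beta$. The function $\mathrm{ES}$ is continuous and decreasing.

## 3 Background

**Expected loss:** When the nominal ratios are exact, the marginalized estimator

$$
V(\mathcal D)=\frac1n\sum_{i=1}^n\sum_{h=1}^H \widehat w_h(X_{ih})\,\rho_{ih}L_{ih} \tag{3}
$$

is unbiased for $\mathbb E_\pi L$, with standard deviation at most $CRH/\sqrt n$ on any state space. See Liu et al. (2018), Xie et al. (2019) and Kallus and Uehara (2020). Hu and Wager (2023) estimate the mean of a partially observed process by weighting windows of logarithmic length, under a mixing assumption. We borrow the use of such windows.

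**Distribution of losses:** Chandak et al. (2021) and Huang et al. (2022) estimate the cdf of $L$ using whole-episode weights. The latter also prove a minimax lower bound in terms of the second moment of these weights, in which state ratios play no role. Polynomial rates are available if conditional loss distributions can be modelled (Wu et al., 2023; Kuang et al., 2026).

Conformal methods for sequential decisions use the likelihood ratio of the total loss (Foffano et al., 2023), or have a coverage error that depends on a fitted loss distribution (Gan et al., 2025). We know of no earlier characterization of what state ratios can certify.

**Distribution-free inference:** Our method combines the expected-shortfall formula of Rockafellar and Uryasev (2000) with the exchangeability argument of conformal e-prediction (Vovk, 2020). Hiding a latent variable inside a rich observation is a familiar way to prove hardness (Shah and Peters, 2020; Jia et al., 2024). In risk aggregation with fixed one-dimensional marginals, the worst-case quantile of a long sum is known to approach the sum of expected shortfalls (Puccetti and Rüschendorf, 2014).

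Our lower bound has to preserve more than one-dimensional marginals. It keeps fixed all overlapping windows that the data can reveal, together with the exact state ratios at every step.

## 4 Method

Fix a weight cap $M\ge1$, a block length $b\le H$ and a threshold $t\in[0,1]$. Cut an episode into $K=\lceil H/b\rceil$ consecutive blocks of length $b$, the last possibly shorter. Block $k$ starts at step $h_k$ and has length $b_k$.

Let $\tau_k$ be the first step of block $k$ at which the running product $\rho_{h_k}\rho_{h_k+1}\cdots$ exceeds $M$, or its last step if there is none. Let $\Pi_k\le MR$ be the product through $\tau_k$. Let $\widetilde L_k$ be the loss of the block, with every step after $\tau_k$ charged the maximal loss 1. The score of the episode is

$$
Y(b,t)=\sum_{k=1}^K\Gamma\,\widehat w_{h_k}(X_{h_k})\,\Pi_k\,(\widetilde L_k-tb_k)_+ .
$$

For a subset $\mathcal D'$ of the episodes, define

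$$
\ell(b,t;\mathcal D')=Ht+\frac{\sum_{i\in\mathcal D'}Y_i(b,t)+2\Lambda_b}{\alpha(|\mathcal D'|+1)},\qquad \Lambda_b=bC\,(2K+MR\log n). \tag{4}
$$

Split $\mathcal D$ into $\mathcal D_0$ and $\mathcal D_1$, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.

**Theorem 4.1.** *Let $n\ge3$, and let $(\hat b,\hat t)$ be any function of $\mathcal D_0$. Then*

$$
\boxed{\ \ell_\alpha(\mathcal D)=\ell(\hat b,\hat t;\mathcal D_1)\ }
$$

*is valid.*

All proofs are in the appendix. The following implementation needs no knowledge of $\mu$, $\sigma$ or $D$. Its logarithmic factors have not been optimized.

> **Algorithm 1: Limit curve for $H$ decisions**
>
> **Input:** Policies $p$ and $p_\pi$, data $\mathcal D$, ratios $\widehat w$, bound $\Gamma$.
>
> 1. Set $\lambda=\log(nH)$ and $M=\max(1,nH/\lambda^7)$, and split the data.
> 2. For each $\alpha$, minimize $\ell(b,t;\mathcal D_0)$ over integers $1\le b\le\min(H,\lambda^2)$ and multiples $t\in[0,1]$ of $1/\lceil\lambda\rceil$.
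> 3. Evaluate (4) on $\mathcal D_1$ at the minimizer to obtain $\ell_\alpha$.
>
> **Output:** $\{(\alpha,\ell_\alpha)\}$.

## 5 Optimality

In this section a regular system, $\alpha\in(0,1)$, $\Gamma\ge1$, $C$ and $R$ are fixed. We write $\mathbb P_0$ for probability when the data come from that system.

**Theorem 5.1.** *Let $n,H\to\infty$ so that $\lambda=\log(nH)$ satisfies $\lambda=o(H)$ and $\lambda^4=o(n)$. Put $\Delta=\sigma H\sqrt{D/\lambda}$.*

*(a) The limit of Algorithm 1 satisfies*

$$
\boxed{\ \ell_\alpha(\mathcal D)=H\mu+\big(\mathrm{ES}(\alpha/\Gamma)+o_P(1)\big)\,\Delta .\ }
$$

*(b) Every sequence of valid limits satisfies, for all $\alpha'\in(\alpha,1)$ and $x<\mathrm{ES}(\alpha'/\Gamma)$,*

$$
\limsup\ \mathbb P_0\{\ell_\alpha(\mathcal D)<H\mu+x\Delta\}\le\alpha/\alpha' .
$$

Taking $\alpha'$ close to $\alpha$ shows that no valid limit attains a smaller constant than (a) with probability tending to one. This holds even for a limit designed with full knowledge of the regular system. The bound $\alpha/\alpha'$ is also sharp, since it is valid to run Algorithm 1 at level $\alpha'$ with probability $\alpha/\alpha'$ and to report $H$ otherwise.

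The next result locates the sample size at which the $(1-\alpha/\Gamma)$-quantile itself can be certified.

**Theorem 5.2.** *Let $H\to\infty$.*

*(a) If $\liminf(\log n)/H>D$, there are valid limits with*

$$
\ell_\alpha(\mathcal D)=H\mu+(z_{\alpha/\Gamma}+o_P(1))\,\sigma\sqrt H .
$$

*(b) If $\limsup(\log n)/H<D$, there is $\varepsilon>0$ such that every sequence of valid limits satisfies*

$$
\liminf\ \mathbb P_0\{\ell_\alpha(\mathcal D)\ge H\mu+(z_{\alpha/\Gamma}+\varepsilon)\sigma\sqrt H\}\ge\varepsilon .
$$

The threshold $e^{DH}$ is the sample size required by plain importance sampling of whole episodes (Chatterjee and Diaconis, 2018). Exact state ratios therefore do not improve the exponent.

**Remark 1.** The lower bounds use validity only on fully observed Markov systems. When $\Gamma=1$, these systems have exact nominal ratios and no initial shift. On all of them, (3) estimates the mean to within $o_P(\sqrt H)$ as soon as $n/H\to\infty$. The separation between mean and limit curve thus holds within a single model.

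**Remark 2.** The covariate $Z_h$ is essential to the lower bounds. It has no effect in the regular system, but a distribution-free method cannot verify this. If $S_h$ alone were known to be Markov, its transition matrix could simply be estimated.

## 6 Examples

Let $S_h\in\{0,1\}$ indicate illness, with $L_h=S_h$ and $S_1\sim\mathrm{Bernoulli}(\theta)$. The past policy chooses between two actions by a fair coin. The target action redraws the state from $\mathrm{Bernoulli}(\theta)$ with probability $\gamma$ and otherwise keeps it. The other action always redraws it. With noise $Z_h$ appended, this is a regular system with $w_h\equiv1$ and $D=\log2$.

**Case: No memory ($\gamma=1$).** Take $\theta=1/2$, $\alpha=0.05$ and $\Gamma=1$. To leading order, the true quantile of $L/H$ is $0.5+0.82/\sqrt H$, whereas the best valid limit is

$$
0.5+\frac{1.03}{\sqrt{\log_2(nH)}} .
$$

Halving this margin requires raising $nH$ to the fourth power. Credibility is comparatively cheap: $\Gamma=2$ and $\Gamma=3$ change the constant $1.03$ to $1.17$ and $1.24$.

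**Case: Long memory ($\gamma=\kappa/H$).** Here a valid limit may have to be entirely uninformative.

**Proposition 6.1.** *Let $\Gamma=1$, $1\le\kappa\le H$ and $\alpha<\beta<\theta$, and suppose $m=\lfloor(1-\beta/\theta)H/\kappa\rfloor\ge2$. The $(1-\alpha)$-quantile of $L$ is at most $H(\theta+(2\kappa\alpha)^{-1/2})$, but every valid limit satisfies*

$$
\mathbb P_0\{\ell_\alpha(\mathcal D)<H\}\le\alpha/\beta+4nH\,2^{-m}.
$$

For $\alpha>\theta$, Markov's inequality gives the informative limit $\theta H/\alpha$ from the mean alone. For fixed $\kappa$ and subexponential $n$, no valid method is reliably informative at any $\alpha<\theta$.

## 7 Conclusion

State ratios make the expected loss easy to evaluate over long horizons, but they leave the curse of horizon in place for out-of-sample guarantees. With subexponential data, the best certificate is the expected shortfall of windows of logarithmic length, and a sample-splitting method attains it.

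The method allows random target policies, while our lower bounds cover deterministic ones. We have not determined the optimal constant when $(\log n)/H$ converges to a number strictly between $0$ and $D$.

## A Appendix

### A.1 Proof of Theorem 4.1

Condition on $\mathcal D_0$, so that $b$ and $t$ are fixed. Write $\Lambda=\Lambda_b$ and $n_1=|\mathcal D_1|$.

Given $(X_{h_k},U_{h_k})$, the product $\Pi_k$ is the likelihood ratio of block $k$ stopped at $\tau_k$. Also, $\widetilde L_k$ is a function of the stopped block and is at least the true block loss. Hence (1) gives

$$
\mathbb EY\ge\sum_k\mathbb E_\pi(\widetilde L_k-tb_k)_+\ge\mathbb E_\pi(L-Ht)_+ . \tag{5}
$$

Next, $Y\le bC\sum_k\Pi_k$, where each $\Pi_k\in[0,MR]$ has mean one given the earlier blocks. Since $e^x\le1+2x$ on $[0,1]$,

$$
\mathbb E\exp\Big(\frac{\sum_k\Pi_k-2K}{MR}\Big)\le1 .
$$

Using $x_+\le e^x$ and $\log n\ge 1$, we obtain

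$$
\mathbb E(Y-\Lambda)_+\le \frac{bCMR}{n}\le\frac{\Lambda}{n_1+1}.
$$

Therefore $Y'=\min(Y,\Lambda)+\Lambda/(n_1+1)$ satisfies $\mathbb EY'\ge\mathbb EY$.

Let $Y'_*$ come from an additional independent past episode, and put $\Sigma=\sum_{i\in\mathcal D_1}Y_i+2\Lambda$. Then $\Sigma\ge Y'_*+\sum_{i\in\mathcal D_1}Y_i'$. Markov's inequality conditional on the data, followed by (5) and exchangeability, gives

$$
\mathbb P\{L>\ell_\alpha\}\le\alpha(n_1+1)\,\mathbb E\Big[\frac{Y_*'}{\Sigma}\Big]\le\alpha(n_1+1)\,\mathbb E\Big[\frac{Y'_*}{Y'_*+\sum_iY'_i}\Big]=\alpha. \qquad\blacksquare
$$

### A.2 Systems that the data cannot exclude

Fix a regular system. Let $P$ be the law of $S_{1:H}$ under $\pi$, and regard $L$ as a function of this path. From now on, $d_h$ and $d_h^\pi$ denote laws of $S_h$. For a law $Q$ on $\mathcal S^H$, let $Q_h$ be its marginal on $S_{h:H}$.

For $B\ge1$, call $Q$ *$B$-compatible* if the following two conditions hold.

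- **(C1)** $Q(S_{j:k}=y)=P(S_{j:k}=y)$ whenever $j\le k$ and $\prod_{j<i<k}1/p(y_i)\le B$.
- **(C2)** For all $h\ge2$ and $y=(y_h,\dots,y_H)$,

$$
N_h(y):=\frac{Q_h(y)}{w_h(y_h)}-\sum_s\frac{Q_{h-1}(s,y)\,p(s)}{w_{h-1}(s)}\ge0 .
$$

The first condition will preserve the law of the data, and the second the state ratios.

**Lemma A.1.** *Suppose $Q$ is $B$-compatible and $Q(L\ge x)\ge\alpha'/\Gamma$, where $0<\alpha'\le1$. Then every valid limit satisfies*

$$
\mathbb P_0\{\ell_\alpha<x\}\le\alpha/\alpha'+nH/B .
$$

*Proof.* We construct an alternative system whose state at step $h$ is a *plan* $y=(y_h,\dots,y_H)$, with $S_h=y_h$ and the same loss function.

**Step 1: Dynamics.** Let

$$
v_h(s')=d_h(s')-\sum_sd_{h-1}(s)\,p(s)\,T(s'|s,\pi(s))>0 .
$$

This is the probability, in the regular past process, of reaching $s'$ at step $h$ through a non-target action. If $\prod_{h\le i<k}1/p(y_i)\le B$, then (C1) applied to the windows $h{:}k$ and $(h-1){:}k$ gives

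$$
\sum_{y_{k+1:H}}N_h(y)=v_h(y_h)\,P(S_{h:k}=y_{h:k}\mid S_h=y_h). \tag{6}
$$

Taking $k=h$ and using (C2), we see that $N_h(\cdot)/v_h(s')$ is a probability distribution on the plans that start at $s'$.

In the past process, draw the initial plan from $Q$. The target action deletes the first entry of the plan. Any other action $a$, taken at step $h-1$, draws $s'\sim T(\cdot|S_{h-1},a)$ and then a new plan starting at $s'$ from $N_h(\cdot)/v_h(s')$.

**Step 2: Ratios.** In the past process, the plan at step $h$ has law $Q_h(y)/w_h(y_h)$. This holds for $h=1$ because $w_1=1$.

If it holds at $h-1$, then $S_{h-1}\sim d_{h-1}$ by (C1). Non-target actions therefore contribute mass $N_h(y)$ to plan $y$. The target action contributes the sum subtracted in (C2). Together they give the claim at $h$.

Start the target process from a law $Q'\le\Gamma Q$ with $Q'(L\ge x)\ge\alpha'$. Such a law exists by hypothesis, and $Q'=Q$ when $\Gamma=1$. The plan at step $h$ then has law $Q'_h\le\Gamma Q_h$. Thus (1) holds, with ratio exactly $w_h$ when $\Gamma=1$.

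**Step 3: States and actions.** Divide a past episode into runs, each ending at a non-target action or at step $H$. Call a run on steps $h,\dots,k$ *short* if $\prod_{h\le i<k}1/p(S_i)\le B$.

In both systems, the probability of a state-action sequence factorizes over its runs. By (6), and by (C1) for the first run, the two probabilities agree whenever all runs are short.

For fixed $h$, the products $\rho_h\cdots\rho_{k-1}$ form a nonnegative martingale with mean one, so their maximum exceeds $B$ with probability at most $1/B$. A union bound over steps and episodes shows that the two laws of the recorded states and actions are within total variation $nH/B$.

**Step 4: Writing the plan into the context.** Cut $[0,1]$ into $g$ equal cells, where $g$ is a multiple of $|\mathcal S|^H$. For each $h$, label the cells by the elements of $\mathcal S^{H-h}$, using each label equally often. Draw $Z_h$ uniformly from the cells labelled $y_{h+1:H}$.

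Now $X_h=(S_h,Z_h)$ determines the plan. Every labelling thus defines a fully observed Markov system, with the ratios found in Step 2 and the same law of the target loss.

Choose the labellings uniformly at random, independently over $h$. Given all plans, the $n$ cells observed at step $h$ are distinct with probability at least $1-n^2|\mathcal S|^H/g$. On that event they are, by symmetry, uniform over distinct $n$-tuples. As $g\to\infty$, the conditional law of all the $Z$'s therefore converges in total variation to that of independent uniform noise.

For each labelling, validity implies $\alpha\ge\alpha'\,\mathbb P\{\ell_\alpha<x\}$. Averaging over labellings and letting $g\to\infty$ yields $\alpha\ge\alpha'(\mathbb P_0\{\ell_\alpha<x\}-nH/B)$. $\blacksquare$

### A.3 Constructing compatible laws

Let $\delta>0$ be the smallest transition or initial probability, so that $\delta\le w_h\le1/\delta$. Let $T_\pi$ be the transition matrix under $\pi$. We use two standard facts about such a chain.

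- The rows of $T_\pi^u$ differ by at most $(1-\delta)^u$ in total variation.
- From any starting state, the sum over $u$ steps of a function with $\nu$-mean zero has second moment $O(u)$ and obeys the central limit theorem.

**Lemma A.2.** *Fix $m\ge3$, $\eta\in(0,1/2)$ and continuous positive probability densities $q_k$ on $[0,1]^k$ for $k\ge0$, with $q_0=1$. Assume:*

*(i) Under each $q_k$, any $m$ or fewer consecutive coordinates are independent and uniform.*

*(ii) The functions $\log q_k$ have a common modulus of continuity in each single coordinate. Moreover, $|\log q_k(v)-\log q_{k-1}(v')|$ is uniformly bounded when $v'$ is $v$ with one coordinate deleted.*

*Let $H\to\infty$, and let integers $r\to\infty$, $J\ge1$ and a number $B\ge1$ satisfy*

$$
1\le H-Jr=o(H),\qquad \log B\le(m-2)(1-2\eta)Dr . \tag{7}
$$

*Then for large $H$ there is a $B$-compatible $Q$ under which, on an extended probability space,*

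$$
L=H\mu+\sigma\sqrt r\Big(\sum_{j=1}^{J'}\Phi^{-1}(V'_j)+o_P(J)\Big). \tag{8}
$$

*Here $J'/J\to1$ in probability and, given $J'$, the vector $V'$ has density $q_{J'}$.*

*Proof.* **Step 1: Uniform variables.** Work first under $P$. Divide the first $Jr$ steps into $J$ blocks of length $r$, and call the remaining steps the tail. The *endpoints* of block $j$ are $S_{(j-1)r+1}$ and $S_{jr+1}$. Given all endpoints, the blocks and the tail are independent. Let $\xi_j$ be the loss of block $j$, centred by $r\mu$ and divided by $\sigma\sqrt r$.

Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to 0 below $(1-2\eta)D$ and to 1 above $(1-\eta)D$. Independently *mark* block $j$ with probability $\chi_j$, the value of $\chi$ at the block average of $\log(1/p(S_i))$.

Condition on the endpoints $(s,s')$ of a block. Relative to the chain started at $s$, the block has density at most $1/\delta$, and its first $r-\lceil\log r\rceil$ steps have density $1+o(1)$. Consequently $\xi_j$ has bounded second moment and is asymptotically standard normal, and the block is marked with probability tending to one.

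Let $F$ be the cdf of $\xi_j$ given its endpoints and given that it is marked. Since there are finitely many endpoint pairs, $\|F-\Phi\|_\infty\le\epsilon_r$ for some $\epsilon_r\to0$. With independent uniform variables $\zeta_j$, define for every block

$$
V_j=F(\xi_j-)+\zeta_j\big(F(\xi_j)-F(\xi_j-)\big).
$$

On every path,

$$
|V_j-\Phi(\xi_j)|\le\epsilon_r . \tag{9}
$$

Given all endpoints and marks, the $V_j$ of the marked blocks are exactly independent and uniform. List them in time order as $V'=(V'_1,\dots,V'_{J'})$. Define $Q$ by the density $q_{J'}(V')$ relative to $P$ on this extended space.

**Step 2: Condition (C1).** Fix a set of consecutive blocks. Let $\mathcal G$ be generated by all endpoints, all marks, the tail, and the paths and $\zeta_j$ of these blocks. By (i) and conditional independence,

$$
\mathbb E_P[q_{J'}(V')\mid\mathcal G]=1\quad\text{when at most $m$ of these blocks are marked.} \tag{10}
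$$

Consider an event $\{S_{j:k}=y\}$ as in (C1). Each marked block lying strictly between $j$ and $k$ contributes at least $(1-2\eta)Dr$ to $\sum_{j<i<k}\log(1/p(y_i))$. By (7), there are at most $m-2$ such blocks. At most two further blocks meet the window. Applying (10) to the blocks that meet the window proves (C1).

**Step 3: Condition (C2).** Let $\psi=\mathbb E_P[q_{J'}(V')\mid S_{1:H}]$ be the density of $Q$ on paths. We claim that changing one state changes $\log\psi$ by $o(1)$, uniformly over paths and positions.

Such a change affects at most two of the $V_j$. By (9), each moves by at most $2\epsilon_r+1/(\sigma\sqrt r)$. For any marks, this changes $\log q_{J'}(V')$ by $o(1)$, by (ii).

The change also moves at most one marking probability $\chi_j$, by $O(1/r)$. Conditioning on that mark gives $\psi=\chi_j\psi_1+(1-\chi_j)\psi_0$, where $\psi_1/\psi_0$ is bounded above and away from zero by (ii). This changes $\log\psi$ by $O(1/r)$, which proves the claim.

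Now fix an integer $u$. Condition on $S_{h:H}=y$ and on $S_{1:h-u-1}$, the latter being empty if $h\le u+1$. At most $u$ states remain. By the claim, their conditional laws under $Q$ and $P$ agree up to a factor $1+o(1)$.

If $h\le u+1$, the conditional law of $S_{h-1}$ under $P$ is $P(S_{h-1}\in\cdot\mid S_h=y_h)$. Otherwise it is proportional to $T_\pi^u(S_{h-u-1},s)\,T_\pi(s,y_h)$, and is therefore within $O((1-\delta)^u)$ of that law. Average over the early states, let $r\to\infty$, and then let $u\to\infty$. This gives

$$
\sup_{h,s,y}\big|Q(S_{h-1}=s\mid S_{h:H}=y)-P(S_{h-1}=s\mid S_h=y_h)\big|\to0 .
$$

It follows that, uniformly,

$$
\frac{N_h(y)}{Q_h(y)}=\frac1{w_h(y_h)}-\sum_sQ(S_{h-1}=s\mid S_{h:H}=y)\frac{p(s)}{w_{h-1}(s)}=\frac{v_h(y_h)}{d^\pi_h(y_h)}+o(1).
$$

Since $v_h\ge\delta(1-\max_sp(s))>0$, condition (C2) holds for large $H$.

**Step 4: The total loss.** Let $\xi'_j=\Phi^{-1}(V_j)$ if block $j$ is marked, and $\xi_j'=0$ otherwise. Under $P$, both $\xi_j$ and $\xi'_j$ have bounded second moments. Their difference tends to zero in probability, by (9) and because the block is marked with probability tending to one. Hence $\mathbb E_P|\xi_j-\xi'_j|\to0$ uniformly in $j$.

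By (10), each pair $(\xi_j,\xi'_j)$ has the same law under $Q$ as under $P$. So do the marks and the tail. Therefore $\sum_j|\xi_j-\xi_j'|=o_P(J)$ and $J'/J\to1$ in probability under $Q$. The centred loss of the tail is $O_P(\sqrt{H-Jr})=o_P(J\sqrt r)$. This proves (8). $\blacksquare$

### A.4 Proof of Theorem 5.1

**Part (b).** We may assume $x>0$. Choose $\beta\in(\alpha'/\Gamma,1)$ and $x'$ with $x<x'<\mathrm{ES}(\beta)$. Then choose $m$ and $\eta$ such that

$$
x'\sqrt{(m-2)(1-2\eta)/m}>x. \tag{11}
$$

On $[0,1]^m$, consider the symmetric density

$$
f_0(v)=\beta^{-1}\,\mathbf 1\Big\{\sum_i\Phi^{-1}(v_i)>z_\beta\sqrt m\Big\}.
$$

Under $f_0$, the mean of $\Phi^{-1}(v_1)$ is $\mathrm{ES}(\beta)/\sqrt m$. Convolve $f_0$ in each coordinate, modulo 1, with the same positive continuous kernel. If the kernel is sufficiently concentrated, the result is a continuous symmetric density $f$ with

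$$
0<f<1/\beta,\qquad\int\Phi^{-1}(v_1)f(v)\,\mathrm dv>x'/\sqrt m .
$$

Then $\bar f=(1-\beta f)/(1-\beta)$ is also a continuous positive symmetric density.

By symmetry, the first $m-1$ and the last $m-1$ coordinates of $f$ have the same density $f^-$. Hence $f$ is the $m$-dimensional marginal of a stationary Markov chain of order $m-1$. For $k\ge m$, its $k$-dimensional marginal is

$$
q_k^f(v)=\frac{\prod_{i=1}^{k-m+1}f(v_i,\dots,v_{i+m-1})}{\prod_{i=2}^{k-m+1}f^-(v_i,\dots,v_{i+m-2})},
$$

and for $k<m$ it is a marginal of $f$. The chain is ergodic because its transition density is bounded away from zero.

Set $q_k=\beta q_k^f+(1-\beta)q_k^{\bar f}$. Condition (i) holds because $\beta f+(1-\beta)\bar f=1$. Changing or deleting a coordinate affects a bounded number of continuous positive factors. Thus (ii) holds for each component, and so for the mixture.

Apply Lemma A.2 with

$$
B=nH\lambda,\qquad r=\Big\lceil\frac{\log B}{(m-2)(1-2\eta)D}\Big\rceil,\qquad J=\Big\lfloor\frac{H-1}r\Big\rfloor .
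$$

Since $\lambda=o(H)$, condition (7) holds and $J\to\infty$. By (8) and the ergodic theorem for the component $f$, with $Q$-probability at least $\beta-o(1)$ we have

$$
L-H\mu\ge\frac{\sigma\sqrt r\,Jx'}{\sqrt m}=(1+o(1))\,x'\sqrt{\frac{(m-2)(1-2\eta)}m}\;\Delta .
$$

By (11), $Q(L\ge H\mu+x\Delta)\ge\alpha'/\Gamma$ for large $H$. Lemma A.1 now gives the claim, because $nH/B\to0$.

**Part (a).** The martingale $\sum_k(\Pi_k-1)$ has variance at most $KMR$, and $bK\le2H$. Uniformly over the grid,

$$
\mathbb EY\le2CH,\qquad \mathbb EY^2\le b^2C^2(K^2+KMR)=O(H^2+\lambda^2HM).
$$

The grid has $O(\lambda^3)$ points, and $M=nH/\lambda^7$ eventually. The average score $\bar Y$ on either half of the data therefore satisfies

$$
\mathbb E\max_{b,t}(\bar Y-\mathbb EY)^2=O\big(H^2(\lambda^3/n+\lambda^{-2})\big)=o(\Delta^2).
$$

Also $(\Lambda_b+\mathbb EY)/n=O(H/n+H/\lambda^4)=o(\Delta)$. Consequently

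$$
\ell_\alpha(\mathcal D)=\ell^\circ+o_P(\Delta),\qquad \ell^\circ=\min_{b,t}\big\{Ht+\mathbb EY(b,t)/\alpha\big\}.
$$

Since $\ell^\circ$ is deterministic, Theorem 4.1 and part (b) imply $\liminf(\ell^\circ-H\mu)/\Delta\ge\mathrm{ES}(\alpha/\Gamma)$.

For the reverse inequality, fix $\eta\in(0,1)$ and write $z=z_{\alpha/\Gamma}$. Take $b=\lfloor(1-\eta)\lambda/D\rfloor$, and let $t$ be the grid point nearest $\mu+\sigma z/\sqrt b$. Since $\sigma>0$ implies $0<\mu<1$, we have $tb=\mu b+\sigma z\sqrt b+O(1)$. The nominal ratios are exact, so

$$
\mathbb EY=\Gamma\sum_k\mathbb E_\pi(\widetilde L_k-tb_k)_+ .
$$

Eventually $\log M\ge bD+\eta\lambda/2$. By Chebyshev's inequality, a target block exceeds the cap with probability $O(1/\lambda)$. Replacing $\widetilde L_k$ by the true block loss thus changes each expectation by $O(1)$.

By the central limit theorem and the second-moment bound, the expectation for each full block is $\sigma\sqrt b\,(\varphi(z)-z\alpha/\Gamma+o(1))$, uniformly in $k$. The last block contributes $O(\sqrt b)=o(H/\sqrt b)$. Hence

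$$
\ell^\circ\le H\mu+\frac{\sigma H}{\sqrt b}\Big(z+\frac\Gamma\alpha\varphi(z)-z+o(1)\Big)=H\mu+\frac{\mathrm{ES}(\alpha/\Gamma)+o(1)}{\sqrt{1-\eta}}\,\Delta .
$$

Letting $\eta\to0$ completes the proof. $\blacksquare$

### A.5 Proof of Theorem 5.2

**Part (a).** This part is an application of the conformal risk control argument (Angelopoulos et al., 2024). Use a single block $b=H$ with cap $M=n/\log n$. For episode $i$, let $W_i$ be the value of $\Gamma\widehat w_1(X_1)\Pi_1\le CMR$, and let $\widetilde L^{(i)}$ be its charged loss. Define

$$
\ell_\alpha=\min\Big(H,\ \inf\Big\{\ell\ge0:\sum_{i=1}^nW_i\mathbf 1\{\widetilde L^{(i)}>\ell\}+CMR\le\alpha(n+1)\Big\}\Big).
$$

Add an independent past episode. Let $\ell^*$ be the smallest $\ell\ge0$ with $\sum_{i\le n+1}W_i\mathbf 1\{\widetilde L^{(i)}>\ell\}\le\alpha(n+1)$. Then $\ell^*\le\ell_\alpha$, and $\ell^*$ is symmetric in the $n+1$ episodes. The change of measure used in (5) gives

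$$
\mathbb P\{L>\ell_\alpha\}\le\mathbb E\big[W_{n+1}\mathbf 1\{\widetilde L^{(n+1)}>\ell_\alpha\}\big]\le\mathbb E\big[W_{n+1}\mathbf 1\{\widetilde L^{(n+1)}>\ell^*\}\big]\le\alpha .
$$

So the limit is valid.

In the regular system, $\liminf(\log M)/H>D$, so a target episode exceeds the cap with probability $o(1)$. At $\ell=H\mu+x\sigma\sqrt H$, the average of $W_i\mathbf 1\{\widetilde L^{(i)}>\ell\}$ has mean $\Gamma(1-\Phi(x))+o(1)$ and variance $O(M/n)=o(1)$. Since $CMR/n\to0$, taking $x$ on either side of $z_{\alpha/\Gamma}$ proves the claim.

**Part (b).** Put $B=nH^2$ and $z=z_{\alpha/\Gamma}$. Choose fixed $J\ge4$ and $\eta\in(0,1/2)$ with

$$
\limsup\frac{\log B}{DH}<\frac{(J-3)(1-2\eta)}J .
$$

Then (7) holds eventually with $m=J-1$ and $r=\lfloor(H-1)/J\rfloor$.

Let $q_k\equiv1$ for $k\ne J$, and let $q_J(v)=1+g_1(v_1)g_2(v_J)$. Here $g_1$ and $g_2$ are continuous, have integral zero, and are bounded by $1/2$ in absolute value. Conditions (i) and (ii) hold.

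By Lemma A.2, $(L-H\mu)/(\sigma\sqrt H)$ converges in distribution under $Q$ to $G=J^{-1/2}\sum_j\Phi^{-1}(V_j)$, where $V\sim q_J$. Integrating out the middle coordinates gives

$$
\mathbb P\{G>z\}=\frac\alpha\Gamma+\iint g_1(u)g_2(v)\Psi(u,v)\,\mathrm du\,\mathrm dv,
\qquad
\Psi(u,v)=\Phi\Big(\frac{\Phi^{-1}(u)+\Phi^{-1}(v)-z\sqrt J}{\sqrt{J-2}}\Big).
$$

Suppose the integral vanished for all pairs of nonconstant elements of the cosine basis of $L^2[0,1]$. Then $\Psi$ would be a function of $u$ plus a function of $v$. This is impossible, since its mixed derivative is not identically zero. After scaling and a change of sign, we can therefore make the integral positive.

It follows that $\mathbb P\{G>z+\varepsilon\}>\alpha'/\Gamma$ for some $\alpha'\in(\alpha,1)$ and $0<\varepsilon\le1-\alpha/\alpha'$. Lemma A.1 gives the claim. $\blacksquare$

### A.6 Proof of Proposition 6.1

Under $\pi$, $\operatorname{Cov}(S_i,S_j)=\theta(1-\theta)(1-\gamma)^{|i-j|}$, so $\operatorname{Var}_\pi(L)\le H^2/(2\kappa)$. Chebyshev's inequality gives the bound on the quantile.

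Let $P^{(m)}$ be the law of $m$ consecutive states. It gives the all-ones word probability at least $\theta(1-\gamma m)\ge\beta$. Remove mass $\beta$ from that word and renormalize. Under the resulting law, the first $m-1$ and last $m-1$ coordinates still have the same distribution. It therefore extends to a stationary Markov chain of order $m-1$.

Let $Q$ follow this chain with probability $1-\beta$, and equal the all-ones path with probability $\beta$. All windows of length at most $m$ have the same law under $Q$ and $P$, so (C1) holds with $B=2^{m-2}$. Since $w_h\equiv1$ and $p(s)=1/2$, we have $N_h=Q_h/2\ge0$, which is (C2). Finally $Q(L\ge H)\ge\beta$, and Lemma A.1 applies with $x=H$ and $\alpha'=\beta$. $\blacksquare$
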